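# What Deep Neural Networks Estimate When an Autoregression Is Not Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary least squares is consistent in a scalar autoregression whatever its roots. Least squares over deep ReLU networks with unrestricted weights is not. With Gaussian innovations, the fitted values converge at the usual rate to those of a different autoregression, in which each explosive root is reflected into the unit disc. The residual variance converges to $\sigma^2/M^2$, where $M$ is the product of the moduli of the explosive roots. No sieve of pseudo-dimension $o(n/\log^2n)$ can go lower. The spurious fit persists on randomly held-out dates, and in the first-order model it begins at a sharp depth. In a logistic model with bounded covariates, the corresponding limit is given by the Hausdorff dimension of a Bernoulli convolution.

## 1 Introduction

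Brown (2024) extends the theory of Farrell et al. (2021) for deep neural network (DNN) sieve estimators to dependent and possibly nonstationary data. His sieves restrict the output of a network but not its weights, and his leading examples are nonlinear and logistic autoregressions. Like related work with bounded weights (e.g., Kurisu et al., 2025), he assumes a mixing condition.

In these examples the errors are martingale differences, so mixing might seem necessary only for passing from empirical error to population error. Linear least squares needs no mixing: it is consistent in a scalar autoregression with stable, unit or explosive roots (Lai and Wei, 1983). This paper asks what the DNN estimator converges to when mixing is dropped.

The answer is that it estimates the regression function *conditional on the long-run behaviour of the observed path*. That behaviour is described by finitely many real numbers. A network can store them in its weights, and they carry information about every innovation in the sample.

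Theorem 1 is a nonasymptotic lower bound on the residual variance of general sieve estimators, valid for all configurations of roots. Theorem 2 shows that DNNs attain the bound, including its constant, and identifies the fitted values of every approximate minimizer. Theorem 3 locates the depth at which consistency is lost. Theorem 4 gives the exact limit in a logistic model with covariates in $[0,1]^2$.

Three lines of earlier work are closest.

- Block et al. (2024) bound the error of least squares for adaptive covariates with bounded conditional densities. Their in-sample bound scales with the dimension of the class times the logarithm of the density ratio. The nonexplosive case of Theorem 2 is in the same spirit. On an explosive path that logarithm has order $n$, and a bound of this form is vacuous. Theorem 1 has a single term $n\log M$ that is not multiplied by the dimension.
- Nielsen (2008) and Phillips and Magdalinos (2013) study the inconsistency of linear least squares in *vector* autoregressions with a common explosive root. There, a linear combination of regressors cancels the trend. This cannot happen in a scalar model, where I show that depth produces the cancellation instead.
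- Binary search shows that finite pseudo-dimension does not imply a uniform martingale law of large numbers (Littlestone, 1988; Rakhlin et al., 2015). To my knowledge, neither the failure of DNN least squares in a Gaussian linear autoregression nor the exact limits below have been obtained before.

Section 2 treats general sieves, Section 3 treats DNNs, and Section 4 concludes. Notation and proofs are in the appendices.

## 2 General sieve estimators

Let $X_t=(Y_{t-1},\dots,Y_{t-d})^\top$ and
$$
Y_t=f_0(X_t)+\varepsilon_t,\qquad f_0(x)=\phi^\top x+g(x),\qquad t\ge1. \tag{2.1}
$$

**Assumption 1.** $X_1$ is nonrandom, $g$ is bounded and Borel, and the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

**Definition 1. (Mahler measure)** Factor $1-\sum_j\phi_jz^j=\prod_{i=1}^d(1-\rho_iz)$. A root $\rho_i$ is *explosive* if $|\rho_i|>1$. Put $M=\prod_i\max\{1,|\rho_i|\}$.

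In this section the elements of a sieve may depend on the date. They are Borel functions on $[n]\times\mathbb R^d$, and
$$Q_n(f)=\frac1n\sum_{t=1}^n\big(Y_t-f(t,X_t)\big)^2.$$

**Definition 2. (Complexity and separability)** The pseudo-dimension of $\mathcal F$ is the VC dimension of the sets $\{(z,u):f(z)>u\}$, $f\in\mathcal F$. The class is *separable* if it has a countable subclass whose restriction to each finite set is dense in the restriction of $\mathcal F$.

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon_t$ has a Lebesgue density $p$. Define the empirical entropy power*
$$\mathcal E_n=\frac1{2\pi e}\exp\Big\{-\frac2n\sum_{t=1}^n\log p(\varepsilon_t)\Big\}.$$
*Let $\mathcal F$ be separable with pseudo-dimension at most $V$, where $V\ge1$. There is $C$, depending only on $d$, such that for $n\ge2$ and $\delta\in(0,1)$,*
$$
\inf_{f\in\mathcal F}Q_n(f)\ \ge\ \min\Big\{n,\ \frac{\mathcal E_n}{M^2}\exp\Big(-C\,\frac{V\log^2n+\log(1/\delta)}{n}\Big)\Big\}-\frac3n
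$$
*with probability at least $1-\delta-(\sigma^2+\|g\|_\infty^2)/n$.*

No envelope is required, and the roots may be repeated or depend on $n$. For Gaussian innovations, $\mathcal E_n=\sigma^2\exp\{Q_n(f_0)/\sigma^2-1\}\ge Q_n(f_0)$. Sieves $\mathcal F_n$ of pseudo-dimension $O(V_n)$ therefore satisfy
$$
\inf_{f\in\mathcal F_n}Q_n(f)\ge\frac{Q_n(f_0)}{M^2}-O_P\Big(\frac{V_n\log^2n}{n}\Big). \tag{2.2}
$$

The proof reconstructs the fitted function from $O(V\log n)$ observations. A single explosive observation can take order $n$ digits to write down. However, the selected observations share their leading digits, and together they cost only $n\log M+O(V\log^2n)$ nats. The same rate $\log M$ appears in the data-rate theorem of control theory (Nair and Evans, 2004).

## 3 DNN estimators

### 3.1 DNN sieve spaces

Let $\mathcal N(L,H,B)$ be the fully connected ReLU networks with $L$ hidden layers of width $H\ge2$, arbitrary real parameters, and $\sup|f|\le B$ over the covariate space. The value $B=\infty$ is allowed. Write $\mathcal N_n=\mathcal N(L_n,H_n,B_n)$ and
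$$V_n=H_n^2L_n^2\log(H_nL_n).$$
The class $\mathcal N(L_n,H_n,\infty)$ has pseudo-dimension $O(V_n)$ (Bartlett et al., 2019). Networks with rational parameters show that it is separable.

A sieve estimator is any $\hat f_n\in\mathcal N_n$ with
$$Q_n(\hat f_n)\le\inf_{f\in\mathcal N_n}Q_n(f)+\theta_n,\qquad 0\le\theta_n=o_P(1). \tag{3.1}$$
All results hold simultaneously for every such choice.

### 3.2 DNNs for autoregression

Here the covariate space is $\mathbb R^d$.

**Assumption 2.**

(i) $P(\max_{t\le n}|Y_t|\ge B_n)\to0$.

(ii) $V_n\log^2n=o(n)$.

(iii) $H_n\ge H_0$ and $L_n\ge5\lceil\log n/\log H_n\rceil$, where the constant $H_0$ depends only on $\phi$.

Part (i) is Brown's condition on the output bound, here without a limit on the growth of $B_n$. Parts (ii) and (iii) hold for his architecture $L_n\asymp\log n$, $H_n\asymp n^\eta\log^2n$, $0<\eta<1/2$. They also allow fixed width with logarithmic depth.

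To describe the limit, suppose there are $r\ge1$ explosive roots and write
$$
\phi_+(z)=\prod_{|\rho_i|>1}(1-\rho_iz)=1-\sum_{j=1}^r\alpha_jz^j,\qquad
\psi(z)=\prod_{|\rho_i|>1}(1-z/\bar\rho_i)=1-\sum_{j=1}^r\beta_jz^j .
$$
Let $\phi_-(z)=\prod_{|\rho_i|\le1}(1-\rho_iz)$, and let $D$ be the lag operator. Put $U_t=\phi_-(D)Y_t$ and $Z_t=(U_{t-1},\dots,U_{t-r})^\top$. Then $Z_t=RX_t$ for a fixed matrix $R$.

Let $A$ be the companion matrix with first row $\alpha^\top$. The limit $\xi=\lim_tA^{-t}Z_t$ exists almost surely. Define
$$
\mu_t=f_0(X_t)+(\beta-\alpha)^\top(Z_t-A^t\xi). \tag{3.2}
$$
If there is no explosive root, set $\mu_t=f_0(X_t)$.

Apart from the trend, the lag polynomial in (3.2) is $\psi\phi_-$ rather than $\phi_+\phi_-$. Each explosive root $\rho_i$ has been replaced by $1/\bar\rho_i$, the reflection used to give a noncausal stationary process a causal representation (Brockwell and Davis, 1991). If $g=0$ and the innovations are Gaussian, then
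$$\mu_t=E[Y_t\mid Y_1,\dots,Y_{t-1},\xi]. \tag{3.3}$$

If $M>1$, set $a_n=0$. If $M=1$, let $a_n$ be the uniform distance from $f_0$ to $\mathcal N(L_n-1,H_n,\infty)$, which is zero when $g=0$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, the innovations are Gaussian, $g$ has bounded support, and $a_n\to0$. Put $\delta_n=V_n\log^2n/n+a_n^2+\theta_n$. Then:*

*(i) $Q_n(\hat f_n)=Q_n(f_0)/M^2+O_P(\delta_n)$;*

*(ii) $n^{-1}\sum_{t\le n}(\hat f_n(X_t)-\mu_t)^2=O_P(\delta_n)$;*

*(iii) $\|\hat f_n-f_0\|_n^2\to_P\sigma^2(1-M^{-2})$.*

*In particular, $\hat f_n$ is consistent in the empirical norm if and only if no root is explosive.*

*If $g=0$ and $M>1$, inconsistency does not require Gaussian innovations: Assumptions 1 and 2 imply $\|\hat f_n-f_0\|_n\ge\sigma(1-1/M)-o_P(1)$.*

**Example 1. (Explosive AR(1))** For $Y_t=\rho Y_{t-1}+\varepsilon_t$ with $\rho>1$,
$$\mu_t=\rho^{t+1}\xi+\rho^{-1}(Y_{t-1}-\rho^t\xi).$$
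The fitted values describe mean reversion around an exponential trend. At $\rho=1.2$, the network appears to explain about 31% of the variance of innovations that are independent of the past.

Random splitting of dates is used to validate stationary autoregressions (Bergmeir et al., 2018). In the explosive case the spurious fit carries over to the held-out dates.

**Corollary 1.** *In the Gaussian setting of Theorem 2, let $M>1$. Form a training set $T$ by including each date independently with a fixed probability in $(0,1)$, independently of the data. Let $\hat f_n$ satisfy (3.1) with the sum in $Q_n$ restricted to $T$. Then the empirical distribution of the residuals $Y_t-\hat f_n(X_t)$, $t\notin T$, converges weakly in probability to $N(0,\sigma^2/M^2)$.*

The next result shows that the onset of inconsistency is governed by the number of linear pieces a network can have.

**Theorem 3.** *Consider Example 1 with Gaussian innovations and $B_n=\infty$.*

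*(i) If $(H_n+1)^{L_n}=o(n)$, then $\|\hat f_n-f_0\|_n\to_P0$.*

*(ii) If $(\lfloor H_n/2\rfloor-1)^{L_n}\ge n$ and $V_n\log^2n=o(n)$, then conclusions (i)–(iii) of Theorem 2 hold.*

For width $n^{\eta+o(1)}$ with $0<\eta<1/2$ and fixed depth $L$, the estimator is thus consistent when $L<1/\eta$ and inconsistent when $L>1/\eta$. At width $n^{0.4}$, two hidden layers succeed and three fail, although both networks have order $n^{0.8}$ parameters.

### 3.3 DNNs for logistic autoregression

Unbounded data are not essential. Let $Y_t$ be independent fair coin flips in $\{0,1\}$ and fix $\lambda\in(0,1)$. As predetermined covariates, take the discounted counts of past successes and failures,
$$X_t=(1-\lambda)\sum_{s<t}\lambda^{s-1}(Y_s,\,1-Y_s)^\top\in[0,1]^2 .$$
The logistic model is correctly specified, with $f_0=0$. In this subsection, (3.1) uses
$$Q_n(f)=\frac1n\sum_{t=1}^n\ell(Y_t,f(X_t)),\qquad \ell(y,u)=-yu+\log(1+e^u).$$
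Let $\nu_\lambda$ be the Bernoulli convolution, that is, the law of $(1-\lambda)\sum_{s\ge1}\lambda^{s-1}Y_s$. Its Hausdorff dimension $\dim\nu_\lambda$ is positive.

**Theorem 4.** *Suppose $H_n\to\infty$, $B_n\to\infty$ and $B_n^2H_n^2L_n^4\log^2n=o(n)$. Then*
$$Q_n(\hat f_n)\ \to_P\ \log2-\dim(\nu_\lambda)\log(1/\lambda).$$

Since $Q_n(f_0)=\log2$ and $\ell$ is 1-Lipschitz in $u$, the estimator is inconsistent in the empirical norm for every $\lambda$.

For $\lambda\le1/2$ the limit is zero, as in the classical binary search example. For transcendental $\lambda>1/2$ the dimension is one (Varjú, 2019), so the limit is $\log(2\lambda)$. At $\lambda=(\sqrt5-1)/2$ the dimension is about $0.9957$ (Alexander and Zagier, 1991). The limiting training loss is therefore discontinuous in the discount factor.

**Remark 1.** Unrestricted weights cause this failure. If all parameters are bounded by a power of $n$, the sieve has a uniform $1/n$-net of log-cardinality $O(H_n^2L_n^2\log n)=o(n)$. For fixed $f$, the likelihood ratio $\exp\{n(\log2-Q_n(f))\}$ has mean one. Markov's inequality and a union bound then give $Q_n(\hat f_n)\to_P\log2$.

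## 4 Conclusion

For DNN sieves with unrestricted weights, martingale errors cannot replace mixing, even for the empirical error. In Gaussian autoregressions the loss is exactly the fraction $1-M^{-2}$ of the innovation variance, and no sieve of pseudo-dimension $o(n/\log^2n)$ can absorb more.

The results concern approximate global minimizers, evaluated along the observed path. They do not say whether gradient methods find these minimizers. The exact regression limit for non-Gaussian innovations is also left open.

# Appendices

## A Notation

Write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $\|f\|_n^2=n^{-1}\sum_{t\le n}f(X_t)^2$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. For $S\subset[n]$, let $y_S=(y_t)_{t\in S}$. Constants $C$ may change from line to line.

A hidden layer can pass on a real number using $u=u_+-(-u)_+$. It can also clip it to $[-B,B]$ using $(u+B)_+-(u-B)_+-B$.

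## B Proof of Theorem 1

By separability, assume that $\mathcal F$ is countable, and enumerate it. For $y\in\mathbb R^n$, let $x_t$ be the lag vectors formed from $y$ and the initial values.

### B.1 Compression

This step adapts the median-boosting compression scheme of Hanneke et al. (2019). Fitted values are recorded relative to the responses, so no envelope is needed.

A *list* consists of $m$ pairs $(s,j)$ with $s\in[n]$, $j\in\mathbb Z$ and $|j|\le n^3$. Given $y$, the list selects the first $h\in\mathcal F$ satisfying
$$\lfloor n^2(h(s,x_s)-y_s)\rfloor=j\quad\text{for each of its pairs}.$$
If no such $h$ exists, it selects the first element of $\mathcal F$.

A *code* $\kappa$ consists of $J$ lists, where $J$ is the least odd integer exceeding $5\log n$. Let $F_{\kappa,y}$ be the pointwise median of the selected functions. Let $S(\kappa)\subset[n]$ consist of the dates appearing in $\kappa$ and their $d$ predecessors. The function $F_{\kappa,y}$ depends on $y$ only through $y_{S(\kappa)}$, and does so measurably.

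**Lemma 1.** *One can take $m\le CV$ so that the following holds. For every $y$ and every $f\in\mathcal F$ with $\max_t|y_t-f(t,x_t)|\le n$, some code satisfies*
$$\max_t|F_{\kappa,y}(t,x_t)-f(t,x_t)|\le n^{-2}.$$

*Proof.* Put $E_h=\{t:|h(t,x_t)-f(t,x_t)|>n^{-2}\}$ for $h\in\mathcal F$. Each $E_h$ is a union of two sets drawn from families of VC dimension at most $V$. Hence $\{E_h\}$ has VC dimension $O(V)$.

By the $\epsilon$-net theorem (Haussler and Welzl, 1987), for every probability $w$ on $[n]$ there are $m\le CV$ dates that meet every $E_h$ with $w(E_h)>1/8$. Record the values of $f$ at these dates in a list. The selected $h$ is within $n^{-2}$ of $f$ at all of them, so $w(E_h)\le1/8$.

Start with unit weights on $[n]$. Apply this construction $J$ times to the normalized weights, each time doubling the weights in $E_h$. The final total weight is at most $n(9/8)^J<2^{J/2}$. So every date belongs to fewer than half of the sets $E_h$, and the median has the required accuracy. ∎

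There are at most $\exp(CV\log^2n)$ codes, and $|S(\kappa)|\le CV\log n$.

### B.2 The cost of the selected observations

Put $u_t=\varepsilon_t+g(X_t)$ and $\Omega_n=\{\sum_{t\le n}u_t^2\le n^2\}$. Markov's inequality gives $P(\Omega_n^c)\le(\sigma^2+\|g\|_\infty^2)/n$.

**Lemma 2.** *For each nonempty $S\subset[n]$ there is a nonrandom density $p_S$ on $\mathbb R^S$ such that, on $\Omega_n$,*
$$-\log p_S(Y_S)\le n\log M+C|S|\log n .$$

*Proof.* Let $D_n$ be the $n\times n$ lower shift matrix. Then $Y=y^0+Gu$, where $y^0$ is nonrandom and $G=\prod_i(I-\rho_iD_n)^{-1}$.

Put $k=|S|$. Let $\Lambda_k$ denote the product of the $k$ largest singular values of a matrix. It is the operator norm of the $k$th exterior power, so it is submultiplicative.

The matrix $(I-\rho D_n)^{-1}$ has entries $\rho^{t-s}1\{t\ge s\}$. If $|\rho|\le1$, its norm is at most $n$. If $|\rho|>1$, its norm is at most $n|\rho|^n$. In the latter case it also differs from the rank-one matrix $(\rho^{t-s})_{t,s}$ by a matrix with entries of modulus at most one, so its second singular value is at most $n$. Consequently
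$$\Lambda_k(G)\le n^{dk}M^n .$$

Let $G_S$ consist of the rows of $G$ indexed by $S$. It has full row rank, and $\det(G_SG_S^\top)^{1/2}\le\Lambda_k(G)$. Take $p_S$ to be the $N(y_S^0,n^2G_SG_S^\top)$ density. Since $G_S^\top(G_SG_S^\top)^{-1}G_S$ is an orthogonal projection,
$$-\log p_S(Y_S)\le\frac k2\log(2\pi n^2)+\log\Lambda_k(G)+\frac{|u|^2}{2n^2}.$$
On $\Omega_n$ the last term is at most $1/2$. ∎

### B.3 Likelihood comparison

The last step is a two-part coding argument, as in Barron and Cover (1991). For a code $\kappa$ with $S=S(\kappa)$, and for $v\in\{j/n:1\le j\le n^2+3\}$, define
$$
q_{\kappa,v}(y)=p_S(y_S)\prod_{t\notin S}\frac1{\sqrt{2\pi v}}\exp\Big\{-\frac{(y_t-F_{\kappa,y}(t,x_t))^2}{2v}\Big\}.
$$
This is a probability density. Indeed, fixing $y_S$ fixes $F_{\kappa,y}$, and the other coordinates can then be integrated out in decreasing order of $t$.

The true density of the sample, evaluated at $Y$, is $\prod_tp(\varepsilon_t)=(2\pi e\mathcal E_n)^{-n/2}$. Put $\Delta=V\log^2n+\log(1/\delta)$. Apply Markov's inequality to each likelihood ratio and take a union bound. With probability at least $1-\delta$,
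$$\log q_{\kappa,v}(Y)\le-\frac n2\log(2\pi e\mathcal E_n)+C\Delta\quad\text{for all }\kappa,v. \tag{B.1}$$

Suppose that (B.1) and $\Omega_n$ hold, and let $f\in\mathcal F$ have $Q_n(f)\le n$. All its residuals are at most $n$ in absolute value. Lemma 1 gives a code with $Q_n(F_{\kappa,Y})\le Q_n(f)+2/n$.

Choose a grid point $v\in[Q_n(f)+2/n,\,Q_n(f)+3/n]$. Using $v\ge1/n$ and then Lemma 2,
$$
\log q_{\kappa,v}(Y)\ge\log p_S(Y_S)-\frac n2\log(2\pi ev)-\frac{|S|}2\log n
\ge-\frac n2\log(2\pi evM^2)-C\Delta .
$$
Comparison with (B.1) gives $Q_n(f)+3/n\ge v\ge\mathcal E_nM^{-2}e^{-C\Delta/n}$. Functions with $Q_n(f)>n$ satisfy the stated bound trivially. ∎

## C Proofs for Section 3

### C.1 Supporting lemmas

In Lemmas 3 and 4, suppose that Assumption 1 holds and $M>1$. Suppose also that either $g=0$, or $g$ has bounded support and the innovations are Gaussian.

Extend $(\varepsilon_t)$ to a two-sided i.i.d. sequence. The zeros of $\phi_+$ lie inside the unit disc, so
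$$\psi(z)/\phi_+(z)=\sum_{k\ge0}h_kz^{-k},\qquad |z|\ge1,$$
with geometrically decaying coefficients. Put $e_t=\sum_{k\ge0}h_k\varepsilon_{t+k}$.

**Lemma 3.** *Almost surely, $\xi\ne0$, $Z_t-A^t\xi=O(t)$, and for all large $t$ both $g(X_t)=0$ and $Y_t-\mu_t=e_t$. Moreover,*
$$
\sum_{t\le n}e_t^2=M^{-2}\sum_{t\le n}\varepsilon_t^2+O_P(1),\qquad E(\varepsilon_t-e_t)^2=\sigma^2(1-M^{-2}). \tag{C.1}
$$
*For Gaussian innovations, the $e_t$ are i.i.d. $N(0,\sigma^2/M^2)$.*

*Proof.* Let $\iota$ be the first coordinate vector. Then $Z_{t+1}=AZ_t+\iota u_t$, and $A^{-1}$ has spectral radius less than one. Since $u_t=O(t)$ almost surely, $\xi$ exists and
$$Z_t-A^t\xi=-\sum_{s\ge t}A^{t-s-1}\iota u_s=O(t). \tag{C.2}$$

The contribution of $g$ to this series has norm at most $C\|g\|_\infty$. Conditioning also on $\varepsilon_s$ for $s>t$ gives
$$P(\xi=0\mid\varepsilon_1,\dots,\varepsilon_{t-1})\le\sup_zP\big(|z+A^{-1}\iota\varepsilon_1|\le C\|g\|_\infty\big)<1 .$$
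The strict inequality holds because the innovations are Gaussian, or because $g=0$ and they are nondegenerate. Lévy's zero-one law now gives $\xi\ne0$ almost surely. Hence $|X_t|\to\infty$, and $u_t=\varepsilon_t$ eventually.

Let $\tilde Z_t$ be the series in (C.2) with $\varepsilon_s$ in place of $u_s$. It satisfies $\tilde Z_{t+1}=A\tilde Z_t+\iota\varepsilon_t$. Thus $\tilde Z_t=(\tilde U_{t-1},\dots,\tilde U_{t-r})^\top$ for a stationary linear process with $\phi_+(D)\tilde U_t=\varepsilon_t$. For all large $t$,
$$Y_t-\mu_t=\varepsilon_t-(\beta-\alpha)^\top\tilde Z_t=\psi(D)\tilde U_t=e_t .$$

On the unit circle, $|1-z/\bar\rho|=|1-\rho z|/|\rho|$, so $|\psi/\phi_+|=1/M$. Hence $(e_t)$ is white noise with variance $\sigma^2/M^2$, and it is i.i.d. in the Gaussian case. Letting $z\to\infty$ gives $h_0=M^{-2}$. Therefore
$$E(\varepsilon_t-e_t)^2=\sigma^2(1-2h_0+M^{-2})=\sigma^2(1-M^{-2}).$$

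Finally, apply the same filter to $\varepsilon_t1\{t\in[n]\}$ and call the output $e_t'$. Parseval's identity gives $\sum_{t\in\mathbb Z}(e_t')^2=M^{-2}\sum_{t\in[n]}\varepsilon_t^2$. We have $e_t'=0$ for $t>n$. For some $c<1$, also $\|e_t'\|_{L^2}\le Cc^{|t|}$ for $t\le0$, and $\|e_t-e_t'\|_{L^2}\le Cc^{n-t}$ for $t\in[n]$. So the remainder in (C.1) is bounded in $L^1$. ∎

This also proves (3.3). When $g=0$, we have $Y_t-\mu_t=e_t$ for all $t$, and $\xi,Y_1,\dots,Y_{t-1}$ are functions of $(\tilde U_s)_{s<t}$. Since $\psi$ has no zeros in the closed unit disc, these are functions of $(e_s)_{s<t}$. In the Gaussian case they are independent of $e_t$.

The next lemma builds a network that reads the date from the size of its input and subtracts the trend.

**Lemma 4.** *There are a constant $C_\phi\ge1$ and almost surely finite random variables $t_0,K_0$ with the following property. Whenever $b\ge2$ and $J\ge1$ are integers with $b^J\ge n$, some $f_n^*\in\mathcal N(2J,C_\phi b,\infty)$, depending on the path, satisfies*
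$$f_n^*(X_t)=\mu_t\quad(t_0\le t\le n),\qquad |f_n^*(X_t)-\mu_t|\le K_0\quad(t\le n).$$
*In Example 1, one can take $f_n^*\in\mathcal N(J,2b+2,\infty)$.*

*Proof.* Choose $\varrho>1$ and an integer $k$ with $\varrho^k|A^{-k}z|_1\le|z|_1$ for all $z$. The norm
$$\|z\|_*=\sum_{l=0}^{k-1}\varrho^l|A^{-l}z|_1$$
satisfies $\|Az\|_*\ge\varrho\|z\|_*$. By Lemma 3, there is a finite $t_0$ such that, for $t\ge t_0$,
$$g(X_t)=0,\qquad \varrho^{-1/3}<\|Z_t\|_*/\|A^t\xi\|_*<\varrho^{1/3}.$$
Choose $\gamma\in(\varrho^{1/3},\varrho^{2/3})$ with $\gamma\|Z_t\|_*\ne\|A^s\xi\|_*$ for all $s,t$. Only countably many values are excluded.

Let $s(t)$ be the largest $s\in[b^J]$ with $\|A^s\xi\|_*<\gamma\|Z_t\|_*$, or $1$ if there is none. Then $s(t)=t$ for $t_0\le t\le n$. For every $t$,
$$\|A^{s(t)}\xi\|_*\le\|A\xi\|_*+\varrho\|Z_t\|_*. \tag{C.3}$$

On input $x$, start from $v_J=A\xi$. For $j=J-1,\dots,0$, put $w_i=A^{ib^j}v_{j+1}$ and
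$$
v_j=w_0+\sum_{i=1}^{b-1}(w_i-w_{i-1})1\{\Gamma_i>0\},\qquad \Gamma_i=\gamma\|Rx\|_*-\|w_i\|_* .
$$
The sequence $\|A^s\xi\|_*$ is strictly increasing. On input $X_t$, the recursion therefore finds the base-$b$ digits of $s(t)-1$ and ends at $v_0=A^{s(t)}\xi$.

Each step takes two layers of width $O(b)$. The first computes the absolute values in the norms. The second applies, coordinate by coordinate, the identity
$$z\,1\{\Gamma>0\}=(z+K\Gamma)_+-(K\Gamma)_+,\qquad\text{valid if }\Gamma\ne0,\ K|\Gamma|\ge|z|. \tag{C.4}$$
The first layer passes on $x$ and $v_{j+1}$, and so does the second. No $\Gamma_i$ vanishes on $X_1,\dots,X_n$, so one sufficiently large $K$ works for the whole sample.

Take $f_n^*(x)=\phi^\top x+(\beta-\alpha)^\top(Rx-v_0)$. This equals $\mu_t$ at $X_t$ for $t_0\le t\le n$. For $t<t_0$, (C.3) bounds the error independently of $n$, $b$ and $J$.

In Example 1, take $\varrho=\rho$ and replace $\|z\|_*$ in the comparisons by the linear function $z\operatorname{sign}\xi$. Inequality (C.3) still holds with absolute values. The first layer of each step is no longer needed, and the second has $2(b-1)+4$ nodes. ∎

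### C.2 Proof of Theorem 2

Let $\mathcal G_n=\mathcal N(L_n,2H_n,\infty)$. It contains the average of any two networks of depth $L_n$ and width $H_n$, and it has pseudo-dimension $O(V_n)$. I use the parallelogram identity
$$\|f-f'\|_n^2=2Q_n(f)+2Q_n(f')-4Q_n\big((f+f')/2\big). \tag{C.5}$$

**The case $M>1$.** Take $H_0=4C_\phi^2$, $b=\lfloor H_n/C_\phi\rfloor\ge\sqrt{H_n}$ and $J=2\lceil\log n/\log H_n\rceil$. Then $b^J\ge n$ and $2J\le L_n-1$. Lemmas 3 and 4 give
$$Q_n(f_n^*)=Q_n(f_0)/M^2+O_P(1/n).$$

Clipping $f_n^*$ to $[-B_n,B_n]$ produces an element of $\mathcal N_n$. By Assumption 2(i), with probability tending to one the clipping increases no absolute residual. On that event,
$$Q_n(\hat f_n)\le Q_n(f_n^*)+\theta_n. \tag{C.6}$$

Together with (2.2) for $\mathcal G_n$, this proves (i). Applying (2.2) to the midpoint in (C.5) gives $\|\hat f_n-f_n^*\|_n^2=O_P(\delta_n)$, and Lemma 4 then gives (ii). Since $\mu_t-f_0(X_t)=\varepsilon_t-e_t$ eventually, (iii) follows from (ii), (C.1) and the ergodic theorem.

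When $g=0$, the derivation of (C.6) did not use Gaussian innovations. The last assertion follows from $\|\hat f_n-f_0\|_n\ge Q_n(f_0)^{1/2}-Q_n(\hat f_n)^{1/2}$.

**The case $M=1$.** Choose a nonrandom $\tilde f_n\in\mathcal N(L_n-1,H_n,\infty)$ within $a_n+1/n$ of $f_0$. The martingale average $n^{-1}\sum_t\varepsilon_t(\tilde f_n-f_0)(X_t)$ is $O_P((a_n+1/n)/\sqrt n)$. Clipping as before gives $Q_n(\hat f_n)\le Q_n(f_0)+O_P(\delta_n)$.

Now (2.2) gives (i). The class $\{(f+f_0)/2:f\in\mathcal G_n\}$ has the same pseudo-dimension as $\mathcal G_n$. Applying (2.2) to it in (C.5) gives (ii), and hence (iii). ∎

### C.3 Proof of Corollary 1

Define $\bar f(t,x)=\hat f_n(x)$ for $t\in T$ and $\bar f(t,x)=f_n^*(x)$ otherwise. As in (C.6), $Q_n(\bar f)\le Q_n(f_n^*)+\theta_n$ with probability tending to one.

The midpoint $(\bar f+f_n^*)/2$ agrees with one element of $\mathcal G_n$ on dates in $T$ and with another on the remaining dates. The class of such functions has pseudo-dimension at most twice that of $\mathcal G_n$. Apply Theorem 1 conditionally on $T$, and use (C.5), to obtain
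$$\frac1n\sum_{t\in T}(\hat f_n(X_t)-\mu_t)^2=o_P(1). \tag{C.7}$$

Next fix $\epsilon>0$ and condition on the path. The sets $E_f=\{t:|f(X_t)-\mu_t|>\epsilon\}$, $f\in\mathcal G_n$, have VC dimension $O(V_n)$. Let $\tau$ be the inclusion probability. Sauer's lemma and Hoeffding's inequality give
$$\sup_f\big||E_f\cap T|-\tau|E_f|\big|=O_P\big(\sqrt{nV_n\log n}\big)=o_P(n).$$
By (C.7), $|E_{\hat f_n}|=o_P(n)$. Thus all but $o_P(n)$ of the held-out residuals are within $\epsilon$ of $e_t$. The $e_t$ are i.i.d. $N(0,\sigma^2/M^2)$ and independent of $T$, and $\epsilon$ is arbitrary. ∎

### C.4 Proof of Theorem 3

For (ii), repeat Appendix C.2 using the last assertion of Lemma 4, with $b=\lfloor H_n/2\rfloor-1$ and $J=L_n$. No clipping layer is needed.

For (i), put $h=\hat f_n-f_0$. Each layer splits each affine piece into at most $H_n+1$ pieces, so $h$ has at most $k=(H_n+1)^{L_n}$ pieces. Since $f_0\in\mathcal N_n$,
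$$\|h\|_n^2\le\frac2n\sum_t\varepsilon_th(X_t)+\theta_n. \tag{C.8}$$
Put $n_0=\lceil\sqrt n\rceil$. By Cauchy–Schwarz, the dates $t\le n_0$ contribute $o_P(1)\|h\|_n$ to the right side.

By Lemma 3, with probability tending to one $(X_t)_{t>n_0}$ is strictly monotone. The remaining dates then have a partition $\mathcal I$ into at most $k$ intervals, on each of which $h(X_t)$ is a linear combination of $1$ and $X_t$. Let $\Pi_{\mathcal I}$ be the orthogonal projection onto the space of such sequences. Define $\Pi^0_{\mathcal I}$ in the same way with $\rho^t$ in place of $X_t$.

On an interval of length one the two spaces agree. On a longer interval, the vector $(\rho^t\xi)$ minus its mean has norm at least $|\xi|\rho^{n_0}(\rho-1)/\sqrt2$. By (C.2), the perturbation $(X_t-\rho^t\xi)_{t\le n}$ has norm $O_P(\sqrt n)$. Hence $\max_{\mathcal I}\|\Pi_{\mathcal I}-\Pi^0_{\mathcal I}\|\to_P0$.

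There are at most $(en/k)^k$ partitions. For each, $|\Pi_{\mathcal I}^0\varepsilon|^2/\sigma^2$ is chi-squared with at most $2k$ degrees of freedom. Since $Ee^{\chi^2_{2k}/4}=2^k$, a union bound gives
$$\max_{\mathcal I}|\Pi^0_{\mathcal I}\varepsilon|^2=O_P\big(k\log(en/k)\big)=o_P(n).$$
Therefore $\max_{\mathcal I}|\Pi_{\mathcal I}\varepsilon|=o_P(\sqrt n)$. Now (C.8) becomes $\|h\|_n^2\le o_P(1)\|h\|_n+\theta_n$, which proves (i). ∎

### C.5 Proof of Theorem 4

Put $\zeta_t=(1-\lambda)\sum_{k\ge0}\lambda^kY_{t+k}\in[0,1]$. Then $X_t=x_t(\zeta_t,\zeta_1)$, where
$$x_t(z,a)=\big(a-\lambda^{t-1}z,\ 1-a-\lambda^{t-1}(1-z)\big)^\top .$$
Let $\mathsf h$ be the conditional entropy $\mathrm{Ent}(Y_1\mid\zeta_1)$. Equivalently, $\mathsf h$ is the infimum of $E\ell(Y_1,\chi(\zeta_1))$ over bounded Borel functions $\chi$.

Theorem 2.8 of Feng and Hu (2009) states that the dimension of a self-similar measure is its projection entropy divided by its Lyapunov exponent. For $\nu_\lambda$ this reads
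$$\dim(\nu_\lambda)\log(1/\lambda)=\mathrm{Ent}(Y_1\mid\zeta_2)-\mathrm{Ent}(Y_1\mid\zeta_1)=\log2-\mathsf h .$$
It therefore suffices to prove $\inf_{\mathcal N_n}Q_n\to_P\mathsf h$. Fix $\epsilon\in(0,1)$ and drop the subscript $n$ from $L,H,B$.

**Upper bound.** Choose a step function $\chi(z)=c_0+\sum_{j\le J}c_j1\{z>z_j\}$ with $E\ell(Y_1,\chi(\zeta_1))\le\mathsf h+\epsilon$, where no $z_j$ is an atom of $\nu_\lambda$. This is possible because such functions are dense in $L^1(\nu_\lambda)$.

The affine function $\Gamma_j(x)=\zeta_1-x^{(1)}-z_j(1-x^{(1)}-x^{(2)})$ satisfies $\Gamma_j(X_t)=\lambda^{t-1}(\zeta_t-z_j)$, which is almost surely nonzero. By (C.4), for large $K$ the network
$$c_0+\sum_jc_j\big[(1+K\Gamma_j)_+-(K\Gamma_j)_+\big]$$
equals $\chi(\zeta_t)$ at every $X_t$ with $t\le n$. It has width $2J$ and is bounded by $\sum_{j\ge0}|c_j|$, so it belongs to $\mathcal N_n$ eventually. The ergodic theorem gives $\inf_{\mathcal N_n}Q_n\le\mathsf h+\epsilon+o_P(1)$.

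**Lower bound, step 1: rounding.** Regard a network $f$ as a function on all of $\mathbb R^2$. Let $[f]$ be its output clipped to $[-B,B]$ and rounded down to a multiple of $\epsilon$. The *state* of the network at an input consists of $[f]$ and the set of hidden nodes with positive preactivation.

Inputs with a given state form a convex set. Along a line there are at most
$$N=(H+1)^L(2B/\epsilon+2)$$
states. So for fixed $(f,a,t)$, the state at $x_t(z,a)$ changes at no more than $N$ values of $z$.

**Step 2: finite memory.** Choose $j_0$ with $\lambda^{j_0}\le(1-\lambda)/3$. Put $k=\lceil\log_2(N(B+2)/\epsilon)\rceil$ and $m=j_0k=O(L\log n)$. The word $W_t=(Y_t,\dots,Y_{t+m-1})$ determines a closed interval $I(W_t)$ of length $\lambda^m$ that contains $\zeta_t$.

Condition on all letters of $W_t$ except those at offsets $0,j_0,\dots,(k-1)j_0$. Distinct values of these $k$ letters give left endpoints that differ by at least $\frac12(1-\lambda)\lambda^{m-j_0}>\lambda^m$. Hence
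$$P(z\in I(W_t))\le2^{-k}\quad\text{for every }z. \tag{C.9}$$

Call $(t,w)$ *good* for $(f,a)$ if the state is the same at both endpoints of the segment $x_t(I(w),a)$. The state is then constant on that segment. Define a table $\Psi_{f,a}(t,w)$ equal to $\ell(w_1,[f])$, evaluated on the segment, for good pairs, and equal to zero otherwise. Its entries lie in $[0,B+2]$. For every $f\in\mathcal N_n$,
$$Q_n(f)\ge\frac1n\sum_t\Psi_{f,\zeta_1}(t,W_t)-\epsilon. \tag{C.10}$$

For nonrandom $(f,a)$, (C.9) shows that $(t,W_t)$ is bad with probability at most $N2^{-k}\le\epsilon/(B+2)$. The function $z\mapsto[f](x_t(z,a))$ is admissible in the infimum defining $\mathsf h$. Therefore
$$E\Psi_{f,a}(t,W_t)\ge\mathsf h-\epsilon. \tag{C.11}$$

**Step 3: counting tables.** A table is determined by the states at the $2^{m+1}n$ endpoints. Once the activation patterns of earlier layers are fixed, each preactivation and each output is a polynomial of degree at most $L+2$ in the $O(H^2L)$ network parameters and $a$.

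By Warren's bound, $s$ polynomials of degree at most $D_0$ in $v$ variables have at most $(8eD_0s)^v$ sign patterns (Goldberg and Jerrum, 1995). Apply this layer by layer, as in Bartlett et al. (2019), and finally to the comparisons of the output with the rounding thresholds. The logarithm of the number of distinct tables, over all $f$ and $a$, is $O(H^2L^3\log n)$.

**Step 4: concentration.** The words $W_t$ are independent within each residue class modulo $m$. For a fixed table, Hoeffding's inequality and (C.11) give
$$
P\Big(\frac1n\sum_t\Psi(t,W_t)<\mathsf h-2\epsilon\Big)\le m\exp\Big\{-\frac{2\epsilon^2\lfloor n/m\rfloor}{(B+2)^2}\Big\}.
$$
Since $B^2H^2L^4\log^2n=o(n)$, the sum of these probabilities over all tables tends to zero. The union covers every $a$, and in particular the random value $a=\zeta_1$. By (C.10), $\inf_{\mathcal N_n}Q_n\ge\mathsf h-3\epsilon$ with probability tending to one. ∎
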